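# A Short Proof of the Normalisation Theorem for Compound Annotation Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Zimmermann, Lopes, Polleres and Straccia combine two RDF annotation domains by letting a finite set of pairs denote a function from the first domain to the second. Their main theorem assumes that the first domain is a lattice, meaning that its product is the meet. It states that two sets denote the same function exactly when saturation and reduction turn them into the same set. We give a short, self-contained proof of this theorem, for the same algorithm and under the same hypothesis. The proof needs one lemma: the pairs lying below the saturated set are the pairs lying under the graph of the function. We also show that this algorithm needs the lattice hypothesis, and we give a different normal form that works for any two annotation domains.

## 1. Introduction

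Annotated RDF [1, 2, 3] attaches to each triple a value, such as a period of validity, a degree of truth or a source. When two kinds of annotation are used together, one may depend on the other: a triple can hold to degree 0.8 in one period and to degree 0.5 in another. Zimmermann *et al.* [1] record this information as a finite set $A$ of pairs, whose meaning is a function $\overline A$ from a domain $D_1$ to a domain $D_2$. Many sets have the same meaning, so they define an algorithm $\mathsf{Normalise}$ to select a representative. Their main theorem [1, Theorem 5.4] is that, if $D_1$ is a lattice,

$$\overline A=\overline B\iff \mathsf{Normalise}(A)=\mathsf{Normalise}(B).$$

This paper makes the following contributions:

1. we prove this theorem from the definitions with a single lemma, whereas the original proof uses a proposition, eight lemmas, and an earlier theorem with three further lemmas;
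2. we give short proofs of that proposition and that earlier theorem, although our main proof uses neither;
3. we show that, whenever $D_1$ is not a lattice, the equivalence fails for a four-element $D_2$;
4. we give another normalising function, valid for all annotation domains, whose existence was left open in [1, Section 5.2.3].

Section 2 contains the definitions and Section 3 the complete proof of the main theorem. Section 4 treats arbitrary domains. The supplementary statements are proved in Appendix A.

### Related Work

Annotated RDF goes back to Udrea *et al.* [3]. Straccia *et al.* [2] based it on residuated lattices. Buneman and Kostylev [4] moved to semirings, which Green *et al.* [5] had used for annotated relations. Dependent annotations for relational algebra are studied by Kostylev and Buneman [6], and multiple annotations are discussed in [7]. We have not compared the constructions of these last two papers with that of Section 4. The only earlier proof of the normalisation theorem known to us is the one in the appendix of [1]. We keep one of its ideas, the choice of the family $X$ in the first paragraph of the proof of Lemma 3.1.

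Our point of view is borrowed from tensor products of semilattices. Grätzer and Wehrung [8] represent their elements by *bi-ideals*, which are downward closed sets of pairs that contain the two axes and are closed under joins in each coordinate separately. They call a bi-ideal *capped* if it consists of the axes and the pairs below a finite set. The correspondence between bi-ideals and antitone maps appears in [9, Section 2.3]. For two lattices with zero, a formula of Fraser [10], stated in [9, Lemma 2.2(iii)], describes a finitely generated bi-ideal by lattice polynomials and their duals.

Lemma 3.1 is an analogue of Fraser's formula. Here the product of $D_2$ need not be idempotent, so the sets that arise need not be bi-ideals (Example 3.1). We use no result from that theory. Representing an object by all the maximal pieces it contains is also the principle of Blake's canonical form for Boolean functions [11].

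## 2. Preliminaries – Domains and Compound Annotations

This section recalls the definitions of [1, Sections 3.2 and 5.2.2].

### 2.1. Annotation domains

An *annotation domain* is a commutative semiring $D=\langle L,\oplus,\otimes,\bot,\top\rangle$, with zero $\bot$ and unit $\top$, in which $a\oplus a=a$ and $\top\oplus a=\top$ for all $a$. Empty sums equal $\bot$ and empty products equal $\top$.

Write $a\preceq b$ when $a\oplus b=b$, and $a\prec b$ when moreover $a\ne b$. Then $\preceq$ is a partial order with least element $\bot$, greatest element $\top$ and join $\oplus$. Distributivity makes $\otimes$ monotone, so $a\otimes b\preceq a\otimes\top=a$. We use these facts in the following form.

- **(F1)** A finite sum is $\preceq c$ if and only if each of its terms is.
- **(F2)** Deleting factors from a product can only increase it.

As in [1], the domain is a *lattice* if $\otimes$ is the meet for $\preceq$, that is, if $z\preceq a$ and $z\preceq b$ imply $z\preceq a\otimes b$.

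We fix two annotation domains $D_1$ and $D_2$, with carriers $L_1$ and $L_2$, and omit the subscripts on their operations. The letters $A$ and $B$ always denote finite subsets of $L_1\times L_2$.

Pairs are ordered componentwise. For a set $S$ of pairs, $\max S$ is its set of maximal elements, and ${\downarrow}S$ is the set of pairs that are $\preceq$ some member of $S$. The pairs with a component equal to $\bot$ form a downward closed set, denoted $\nabla$.

### 2.2. Compound annotations

For a finite set $J$ of pairs, put

$$x_J=\bigoplus_{\langle x,y\rangle\in J}x,\qquad y_J=\bigotimes_{\langle x,y\rangle\in J}y .$$

**Definition 2.1 (Denoted function).** The function $\overline A:L_1\to L_2$ is given by

$$\overline A(z)=\bigoplus\{\,y_J\mid J\subseteq A,\ z\preceq x_J\,\}.\tag{1}$$

**Remark 2.1.** Increasing $z$ can only remove terms from (1), so $\overline A$ is antitone. The term $J=\emptyset$ shows that $\overline A(\bot)=\top$.

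### 2.3. Normalisation

**Definition 2.2 ([1, Algorithms 1–3]).** The finite set $\mathsf{Saturate}(A)$ consists of the pairs

$$P_X=\Big\langle\bigoplus_{J\in X}\ \bigotimes_{\langle x,y\rangle\in J}x,\ \ \bigotimes_{J\in X}\ \bigoplus_{\langle x,y\rangle\in J}y\Big\rangle,
\qquad
Q_X=\Big\langle\bigotimes_{J\in X}x_J,\ \ \bigoplus_{J\in X}y_J\Big\rangle,$$

where $X$ ranges over all families of subsets of $A$. The procedure $\mathsf{Reduce}$ first deletes, as long as possible, a pair lying strictly below another remaining pair. It then deletes the pairs in $\nabla$. Finally, $\mathsf{Normalise}(A)=\mathsf{Reduce}(\mathsf{Saturate}(A))$.

The first phase of $\mathsf{Reduce}$ never deletes a maximal pair, and every other pair of a finite set lies strictly below a maximal one. Hence

$$\mathsf{Normalise}(A)=\big(\max\mathsf{Saturate}(A)\big)\setminus\nabla.\tag{2}$$

## 3. Normal Forms as Maximal Pairs

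### 3.1. Former approach

The proof in [1] follows the execution of the algorithm. Three lemmas show that inserting or deleting certain pairs leaves the denoted function unchanged, and an induction yields $\overline{\mathsf{Normalise}(A)}=\overline A$. This gives one implication. For the other, five more lemmas are used to match the pairs of $\mathsf{Normalise}(A)$ with those of $\mathsf{Normalise}(B)$. We avoid both stages by describing the output directly in terms of $\overline A$.

### 3.2. A direct proof

**Intuition.** Consider the region under the graph of $\overline A$:

$$H(A)=\{\,\langle z,w\rangle\in L_1\times L_2\mid w\preceq\overline A(z)\,\}.$$

By Remark 2.1, $H(A)$ is downward closed and contains $\nabla$. We will see that, when $D_1$ is a lattice, the algorithm lists the maximal pairs of this region that lie outside $\nabla$.

**Example 3.1.** Let $D_1$ consist of sets of time points under union and intersection. Let $D_2$ be $[0,1]$ under maximum and multiplication. For $A=\{\langle[1,4],0.8\rangle,\langle[3,6],0.5\rangle\}$, the maximal pairs of $H(A)$ are

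$$\langle\bot,1\rangle,\quad\langle[1,4],0.8\rangle,\quad\langle[3,6],0.5\rangle,\quad\langle[1,6],0.4\rangle,\quad\langle\top,0\rangle.$$

The middle three form $\mathsf{Normalise}(A)$. The region contains $\langle[1,4],0.5\rangle$ and $\langle[3,6],0.5\rangle$ but not $\langle[1,6],0.5\rangle$, so it is not a bi-ideal.

**Formalisation.** The following lemma links the region to the algorithm.

**Lemma 3.1.** *If $D_1$ is a lattice, then ${\downarrow}\mathsf{Saturate}(A)=H(A)$.*

*Proof.* Let $\langle z,w\rangle\in H(A)$ and take $X=\{J\subseteq A\mid z\preceq x_J\}$. The first component of $Q_X$ is $\succeq z$, because $D_1$ is a lattice. The second is $\overline A(z)\succeq w$. So $\langle z,w\rangle\preceq Q_X$.

Conversely, since $H(A)$ is downward closed, it suffices to show that it contains every $Q_X$ and every $P_X$.

Let $Q_X=\langle z,w\rangle$. By (F2), $z\preceq x_J$ for each $J\in X$. So every term $y_J$ of $w$ is a term of $\overline A(z)$, and $w\preceq\overline A(z)$.

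Let $P_X=\langle z,w\rangle$, and multiply out $w$. Each resulting term $t$ arises by picking one pair from each $J\in X$ and multiplying the second components. Let $K\subseteq A$ be the set of picked pairs. We apply (F2) twice. Counting each picked pair only once gives $t\preceq y_K$. Keeping only the picked factor in each summand of $z$ gives $z\preceq x_K$. Thus $t\preceq y_K\preceq\overline A(z)$, and (F1) gives $w\preceq\overline A(z)$. ∎

**Theorem 3.2 ([1, Theorem 5.4]).** *Let $D_1$ be a lattice and $D_2$ any annotation domain. For all finite $A,B\subseteq L_1\times L_2$,*

$$\overline A=\overline B\iff\mathsf{Normalise}(A)=\mathsf{Normalise}(B).$$

*Proof.* By Lemma 3.1, $H(A)$ has the same maximal pairs as the finite set $\mathsf{Saturate}(A)$, and it consists of the pairs below these. Since $\nabla$ is downward closed and contained in $H(A)$, equation (2) gives

$$\mathsf{Normalise}(A)=\big(\max H(A)\big)\setminus\nabla,\qquad H(A)={\downarrow}\mathsf{Normalise}(A)\ \cup\ \nabla.\tag{3}$$

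The same holds for $B$. So the normal forms are equal if and only if $H(A)=H(B)$. This is equivalent to $\overline A=\overline B$, because $\overline A(z)$ is the greatest $w$ with $\langle z,w\rangle\in H(A)$. ∎

**Remark 3.1.** The proof of the lemma covers the degenerate families. If $X=\emptyset$, then $Q_X=\langle\top,\bot\rangle$, and the expansion for $P_X=\langle\bot,\top\rangle$ has a single term, with $K=\emptyset$. If $\emptyset\in X$, that expansion has no terms and $w=\bot$.

### 3.3. Companion statements

The proof in [1] depends on two further results. They are no longer needed for Theorem 3.2, but they are of independent use, and each is proved in a few lines in Appendix A.

**Theorem 3.3 ([1, Theorem 5.2]).** *For any annotation domains and any finite $A$, the function $\overline A$ is a quasihomomorphism. That is, for all $z,z'\in L_1$,*

$$\text{(i)}\ \ \overline A(z)\otimes\overline A(z')\preceq\overline A(z\oplus z'),\qquad
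\text{(ii)}\ \ \overline A(z)\oplus\overline A(z')\preceq\overline A(z\otimes z').$$

**Proposition 3.4 ([1, Proposition 5.3]).** *If $D_1$ is a lattice, then $\overline{\mathsf{Normalise}(A)}=\overline A$ for every finite $A$.*

## 4. Extension to Arbitrary Domains

The lattice hypothesis was used once, in the first paragraph of the proof of Lemma 3.1. It cannot be weakened if $D_2$ is to remain arbitrary.

**Proposition 4.1.** *Let $D_1$ be an annotation domain that is not a lattice in the sense of Section 2.1, and let $D_2$ be the four-element Boolean algebra. Then there are finite $A,B$ with $\overline A=\overline B$ and $\mathsf{Normalise}(A)\ne\mathsf{Normalise}(B)$.*

A different normal form avoids the hypothesis. It keeps the points of the graph of $\overline A$ whose value is not already supplied by strictly larger arguments.

**Definition 4.1 (Corners).** Put

$$A^{+}(z)=\bigoplus\{\,y_J\mid J\subseteq A,\ z\prec x_J\,\},$$

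$$\mathsf{Corners}(A)=\{\,\langle z,\overline A(z)\rangle\mid z\in L_1,\ \overline A(z)\ne A^{+}(z)\,\}.$$

The sums $\overline A(z)$ and $A^+(z)$ have the same terms unless $z$ is one of the $x_J$. So $\mathsf{Corners}(A)$ has at most $2^{|A|}$ pairs. Evaluating both sums at every $x_J$ computes it with $O(4^{|A|})$ domain operations and equality tests.

**Theorem 4.2.** *For any two annotation domains and all finite $A,B$, we have $\overline{\mathsf{Corners}(A)}=\overline A$, and*

$$\overline A=\overline B\iff\mathsf{Corners}(A)=\mathsf{Corners}(B).$$

Both statements are proved in Appendix A.

## 5. Conclusion

When the first domain is a lattice, the normal form of Zimmermann *et al.* consists of the maximal pairs under the graph of the denoted function, omitting those with a component $\bot$. Both directions of their theorem follow from this description and from the fact that every pair under the graph lies below a maximal one. Their algorithm needs the lattice hypothesis, but normalisation itself does not, since the corners give a finite canonical representative for any two annotation domains.

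## Appendix A. Proofs of the supplementary statements

### A.1. Proof of Theorem 3.3

By distributivity, $\overline A(z)\otimes\overline A(z')$ is the sum of the terms $y_J\otimes y_{J'}$ with $J,J'\subseteq A$, $z\preceq x_J$ and $z'\preceq x_{J'}$. For each of them, $y_J\otimes y_{J'}\preceq y_{J\cup J'}$ by (F2), and $z\oplus z'\preceq x_{J\cup J'}$. So each term is $\preceq\overline A(z\oplus z')$, which proves (i). Inequality (ii) holds because $\overline A$ is antitone and $z\otimes z'$ lies below both $z$ and $z'$. ∎

### A.2. Proof of Proposition 3.4

**Lemma A.1.** *For any annotation domains, $B\subseteq H(B)$. If $B\subseteq H(A)$, then $\overline B\preceq\overline A$ pointwise.*

*Proof.* The first claim follows by taking singletons $J$ in (1). For the second, let $J\subseteq B$ and $z\preceq x_J$. Then

$$y_J\ \preceq\bigotimes_{\langle x,y\rangle\in J}\overline A(x)\ \preceq\ \overline A(x_J)\ \preceq\ \overline A(z).$$

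The middle step is Theorem 3.3(i) applied repeatedly, or $\overline A(\bot)=\top$ if $J$ is empty. Summing over $J$ gives $\overline B(z)\preceq\overline A(z)$. ∎

Now let $B=\mathsf{Normalise}(A)$. By (3), $B\subseteq H(A)$, so $\overline B\preceq\overline A$. The set $H(B)$ is downward closed and contains $B$ and $\nabla$. By (3) again it contains $H(A)$, so $\overline A\preceq\overline B$. ∎

### A.3. Proof of Proposition 4.1

If the product of $D_1$ were idempotent, then $z\preceq x$ and $z\preceq x'$ would give $z=z\otimes z\preceq x\otimes x'$, and $D_1$ would be a lattice. So there is $a\in L_1$ with $a\otimes a\prec a$. In particular $a\ne\bot$. Write $L_2=\{\bot,p,q,\top\}$ and take

$$A=\{\langle a,p\rangle,\langle a,q\rangle\},\qquad B=\{\langle a,\top\rangle\}.$$

Both $\overline A(z)$ and $\overline B(z)$ equal $\top$ if $z\preceq a$, and $\bot$ otherwise. Since $\mathsf{Saturate}(B)=\{\langle\bot,\top\rangle,\langle\top,\bot\rangle,\langle a,\top\rangle\}$, we have $\mathsf{Normalise}(B)=B$.

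Consider a pair of $\mathsf{Saturate}(A)$ with second component $\top$. If it is $P_X$, then $X\subseteq\{A\}$. If it is $Q_X$, then $X$ contains either $\emptyset$ or both singleton subsets of $A$. In every case the first component is $\preceq a\otimes a\prec a$. Hence $\langle a,\top\rangle\notin\mathsf{Normalise}(A)$. ∎

### A.4. Proof of Theorem 4.2

The value $A^+(z)$ is the least upper bound of $\{\overline A(z')\mid z\prec z'\}$. Indeed, every term of such an $\overline A(z')$ is a term of $A^+(z)$, and every term $y_J$ of $A^+(z)$ is $\preceq\overline A(x_J)$, where $z\prec x_J$. Thus $A^+$, and with it $\mathsf{Corners}(A)$, depends only on $\overline A$. This proves the implication from left to right.

Let $C=\mathsf{Corners}(A)$. It remains to prove $\overline C=\overline A$, which also yields the converse implication. Since $C\subseteq H(A)$, Lemma A.1 gives $\overline C\preceq\overline A$.

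We claim that $\overline A(x_J)\preceq\overline C(x_J)$ for all $J\subseteq A$. Otherwise, let $z$ be maximal among the finitely many $x_J$ for which this fails. Since $C\subseteq H(C)$, the pair $\langle z,\overline A(z)\rangle$ is not in $C$, so $\overline A(z)=A^+(z)$. By the maximality of $z$ and because $\overline C$ is antitone, each term $y_J$ of $A^+(z)$ satisfies

$$y_J\preceq\overline A(x_J)\preceq\overline C(x_J)\preceq\overline C(z).$$

So $\overline A(z)\preceq\overline C(z)$, a contradiction.

By the claim, the displayed inequalities hold for every $z\in L_1$ and every term $y_J$ of $\overline A(z)$. Hence $\overline A\preceq\overline C$. ∎
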